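\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand\R{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\cN{\mathcal N}
\newcommand\cF{\mathcal F}
\newcommand\cL{\mathcal L}
\newcommand\Ind{\mathbf 1}
\newcommand\eps{\varepsilon}
\newcommand\op{\mathrm{op}}
\newcommand\HS{\mathrm{HS}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Counting Hessian outliers for spherical spin glasses\\ with power-law disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider spherical spin glasses whose couplings are i.i.d., centered, of variance one, and satisfy $\PP(|J|>t)\sim ct^{-\alpha}$ with $c>0$ and $\alpha>2$. We ask how many eigenvalues of the Hessian can lie a fixed distance below the edge of the semicircle at a single point of the sphere, chosen after seeing the disorder. For a mixture of degree $p\geq3$ and $\alpha<2p$, the maximal number is asymptotic in probability to an explicit constant times $N^\theta$, where $\theta=(2p-\alpha)/(2+\alpha(p-2))$. For an infinite mixture $\sum_r\gamma_r^2z^r$ with $|\gamma_r|^{2/r}\to1/R\in(0,1)$, it is asymptotic to $N^{2/\alpha}/R$ for every $\alpha>2$. For mixtures of degree $p\ge 3$ we also find the necessary and sufficient tail condition for having $o(N^\theta)$ outliers at every point.

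The main step is a bound, uniform over the ball, on Ky Fan norms of contractions of a heavy-tailed tensor. It reduces the question to an extremal problem for the largest monomials of the Hamiltonian, which we solve.
\end{abstract}

\section{Introduction}

The Hessian of a Gaussian spherical spin glass at a given point is a scaled GOE matrix. Subag \cite{Sub} observed that, with high probability, many of its eigenvalues reach the left edge of the semicircle at all points of the ball at once. He built on this the Hessian descent algorithm, which repeatedly moves along a direction of very negative curvature. Ho \cite{Ho} took up this uniform control of the edge for disorder with a logarithmic Sobolev inequality. Uniformity matters because the points visited by an algorithm depend on the disorder.

Here we look at the other side of the edge: \emph{how many eigenvalues can lie beyond it, at the worst point?} For Wigner matrices, four moments rule out outliers \cite{BY}, and with heavier tails the extreme eigenvalues come from the largest entries \cite{ABP}. For a Hamiltonian of degree $p$, Sawhney and Sellke \cite{SS} showed that $2p$ moments are the threshold for universality of the ground state energy. Kim \cite{Kim1,Kim2} showed that below this threshold the ground state is governed by the largest couplings. Spectra of contracted random tensors, of which the Hessian is an example, have been studied for deterministic contraction vectors in \cite{AG,MT}, and with heavy tails in \cite{BI}. To our knowledge, the maximal number of outliers under power-law tails has not been determined, even at the level of its exponent. We find both the exponent and the constant.

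\subsection{Definitions and results}

Let $J$ be a random variable with mean $0$ and variance $1$. Let $J_I$, for $I\in[N]^r$ and $r\geq2$, be independent copies of it, where $[N]=\{1,\dots,N\}$. For $I=(i_1,\dots,i_r)$ write $x_I=x_{i_1}\cdots x_{i_r}$. The Hamiltonian and its mixture are
\[
H_N(x)=\sum_{r\geq2}\frac{\gamma_r}{N^{(r-1)/2}}\sum_{I\in[N]^r}J_Ix_I,\quad \|x\|\leq\sqrt N,
\qquad\qquad \xi(z)=\sum_{r\geq2}\gamma_r^2z^r.
\]
We assume that $\xi$ has radius of convergence $R\in(1,\infty]$.\footnote{The symmetrization of $(J_I)_{I\in[N]^r}$ has expected squared Euclidean norm $\binom{N+r-1}{r}$, a polynomial in $r$. So for each $N$ the series and its derivatives converge uniformly on the ball, almost surely.} The tail condition is the following.
\begin{enumerate}
\item[(T)] \emph{Power-law tail.} For some $\alpha>2$ and $c\in[0,\infty)$, we have $\lim_{t\to\infty}t^\alpha\,\PP(|J|>t)=c$.
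\end{enumerate}
The value $c=0$ is allowed, and covers all laws with $\E|J|^\alpha<\infty$.

As in \cite{Sub,Ho}, the Hessian is $\nabla^2H_N(x)=P_x\nabla_E^2H_N(x)P_x$. Here $\nabla_E^2$ is the Euclidean Hessian and $P_x$ is the orthogonal projection onto $x^\perp$. Its eigenvalues are $\lambda^{(1)}_{N,x}\leq\dots\leq\lambda^{(N)}_{N,x}$. With $\rho_x=\|x\|^2/N$, the edges of the semicircle at $x$ are $\pm2\xi''(\rho_x)^{1/2}$. We study
\[
\cN_N(\rho,\lambda)=\max_{x:\,\rho_x=\rho}\#\{i:\lambda^{(i)}_{N,x}<-\lambda\},
\qquad \rho\in(0,1],\quad\lambda>2\xi''(\rho)^{1/2}.
\]
Replacing $J$ by $-J$ gives the same results at the right edge.

Suppose first that $\xi$ is a polynomial of degree $p\geq3$ and that $2<\alpha<2p$. Set
\begin{equation}\label{eq:theta}
\theta=\frac{2p-\alpha}{2+\alpha(p-2)},\qquad
\nu=\frac{\alpha(p-2)}2,\qquad
\kappa=\begin{cases}(4/3)^\nu+(4/9)^\nu,&p=3,\\ (p-1)(1-1/p)^\nu,&p\geq4,\end{cases}
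\end{equation}
and, for $\tau>0$,
\[
F(\rho,\tau)=\Big(\frac{c\,\kappa\,|\gamma_p|^\alpha}{\tau^\alpha}\Big)^{\frac1{1+\nu}}\Big(\frac{1+\nu}{\nu}\,\rho\Big)^{\frac\nu{1+\nu}}.
\]

\begin{theorem}[Finite mixtures]\label{thm:finite}
Suppose that $\xi$ has degree $p\geq3$ and that Condition (T) holds with $2<\alpha<2p$. Then, for all $\rho\in(0,1]$ and $\lambda>2\xi''(\rho)^{1/2}$,
\[
\frac{\cN_N(\rho,\lambda)}{N^\theta}\longrightarrow F(\rho,\tau)\quad\text{in probability, where}\quad
\tau=\frac{\lambda+\sqrt{\lambda^2-4\xi''(\rho)}}2 .
\]
\end{theorem}

For example, take $p=3$, $\alpha=5$ and $c>0$. At the north pole the Hessian is a Wigner matrix with four moments, so it has no outliers. Yet there are points of the sphere with order $N^{1/7}$ outliers.

For infinite mixtures the answer has a different form.

\begin{theorem}[Infinite mixtures]\label{thm:infinite}
Suppose that Condition (T) holds, and let $\rho\in(0,1]$ and $\lambda>2\xi''(\rho)^{1/2}$. Then $\cN_N(\rho,\lambda)\leq(\rho/R+o_\PP(1))N^{2/\alpha}$. If moreover $c>0$, $R<\infty$, and $|\gamma_r|^{2/r}\to1/R$ as $r\to\infty$ along some arithmetic progression, then
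\[
\frac{\cN_N(\rho,\lambda)}{N^{2/\alpha}}\longrightarrow\frac\rho R\quad\text{in probability}.
\]
\end{theorem}

This limit depends neither on $\lambda$ nor on $c$, and it depends on the mixture only through its radius of convergence. For such mixtures, no finite number of moments excludes polynomially many outliers.

As $\alpha$ increases from $2$ to $2p$, the exponent $\theta$ decreases from $1$ to $0$. The next result, which assumes no regularity of the tail, therefore gives a spectral meaning to every exponent between the second moment of Wigner's law and the $2p$-th moment of \cite{SS}.

\begin{theorem}[Optimal tail condition]\label{thm:iff}
Suppose that $\xi$ has degree $p\geq3$, and let $J$ have any law with mean $0$ and variance $1$. Let $\theta\in(0,1)$ and $\alpha=2(p-\theta)/(1+(p-2)\theta)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $t^\alpha\,\PP(|J|>t)\to0$ as $t\to\infty$.
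\item[(ii)] For every $\eps>0$,
$\displaystyle\max_{\|x\|\leq\sqrt N}\#\{i:|\lambda^{(i)}_{N,x}|>2\xi''(\rho_x)^{1/2}+\eps\}=o_\PP(N^\theta)$.
\end{enumerate}
\end{theorem}

\subsection{Implications for descent directions}

The energy reached by Hessian descent is computed in \cite{Sub,Ho} from the curvature $-2\xi''(\rho)^{1/2}$ available at squared radius $\rho N$. By the min-max principle, the best curvature that some point at this radius offers on an entire $k$-dimensional subspace is
\[
E_k(\rho)=\min_{x:\,\rho_x=\rho}\lambda^{(k)}_{N,x}.
\]
Since $E_k(\rho)<-\lambda$ exactly when $\cN_N(\rho,\lambda)\geq k$, our theorems locate the dimension up to which the semicircular value can be beaten.

In the setting of Theorem~\ref{thm:finite} with $c>0$, let $k\sim tN^\theta$ with $t>0$, and define $\tau_t$ by $F(\rho,\tau_t)=t$. If $\tau_t>\xi''(\rho)^{1/2}$, then $E_k(\rho)\to-\tau_t-\xi''(\rho)/\tau_t$ in probability. Otherwise $E_k(\rho)\geq-2\xi''(\rho)^{1/2}-o_\PP(1)$. Under the full assumptions of Theorem~\ref{thm:infinite} the transition is abrupt. For $k\sim tN^{2/\alpha}$, we have $E_k(\rho)\to-\infty$ if $t<\rho/R$, and $E_k(\rho)\geq-2\xi''(\rho)^{1/2}-o_\PP(1)$ if $t>\rho/R$.

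The lower bounds on $E_k(\rho)$ apply to the iterates of any algorithm. The extremal points that we construct are sparse, and we do not claim that Hessian descent visits them.

\subsection{Proof strategy}

We write the disorder as $J=W+X+Z$. The array $W$ is bounded by a small power of $N$ and carries almost all the variance. The array $Z$ consists of the very largest couplings, and $X$ is the intermediate part.
\begin{enumerate}
\item For finite mixtures, the monomials of $Z$ have essentially disjoint supports, as in the non-intersecting monomial model of \cite{Kim1,Kim2}. The $m$ largest couplings of degree $p$ have size about $(N^p/m)^{1/\alpha}$. Spreading $x$ over their supports creates order $m$ eigenvalues of size $N^{-1/2}(N^p/m)^{1/\alpha}m^{-(p-2)/2}$, which is of order one when $m=N^\theta$. The constant comes from distributing the mass of $x$ optimally. For infinite mixtures we use monomials of degree about $\log^2N$, and match this with a first moment bound on the number of coordinates that large monomials can cover.
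\item The main difficulty is to show that no point does better by combining many intermediate couplings. With $2p$ moments, the multiscale argument of \cite[Section 2]{SS} shows that such couplings are negligible in injective norm. This is false for our $X$. We show instead that its Hessian is, at every point, the sum of a matrix of controlled rank and a matrix of small norm. Our splitting of terms according to their size at the given point is in the spirit of Kahn and Szemer\'edi \cite{FKS}. Covering the ball by boxes in the presence of heavy tails is an idea from \cite{RT}.
\item Adding $W$ moves an eigenvalue $\tau>\xi''(\rho)^{1/2}$ to $\tau+\xi''(\rho)/\tau$. This is the usual outlier map \cite{BGN}, which Huang \cite{Hua} extended to perturbations of growing rank. We obtain it at a fixed point from the universality principle of \cite{BvH}. We then pass to all points by convex concentration of spectral functions, as in \cite{GZ}, applied to partial sums of eigenvalues.
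\end{enumerate}

\paragraph{Outline.} Sections~\ref{sec:X}, \ref{sec:W} and \ref{sec:Z} treat the intermediate couplings, the bounded couplings and the large monomials. The theorems are proved in Section~\ref{sec:proofs}.

\subsection{Notation and standard inequalities}

We write w.h.p.\ for ``with probability tending to one'', and $N$ is always large. For a symmetric matrix $A$, the eigenvalues are $\lambda_1(A)\geq\lambda_2(A)\geq\cdots$, and $n(A,t)$ is the number of them that exceed $t$. The Ky Fan norm $\|A\|_{(k)}$ of a matrix is the sum of its $k$ largest singular values. Thus $\|A\|_{(k)}\leq\sqrt k\|A\|_\HS$, and for $j\leq k$ the matrix $A$ is within $\|A\|_{(k)}/j$ in operator norm of a matrix of rank at most $j$. We denote by $\Pi$ the orthogonal projection onto $(1,\dots,1)^\perp$.

We work on the unit ball. For an array $X=(X_I)$ and $\|u\|\leq1$, put
\[
A_X(u)=-\frac1{\sqrt N}\sum_{r\geq2}\gamma_r\sum_{I\in[N]^r}X_I\nabla_E^2u_I,\qquad
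\sigma_u=\xi''(\|u\|^2)^{1/2},\qquad \phi_u(\tau)=\tau+\frac{\sigma_u^2}\tau .
\]
Then $A_J(u)=-\nabla_E^2H_N(\sqrt Nu)$. By interlacing, the number of eigenvalues of $\nabla^2H_N(\sqrt Nu)$ below $-\lambda<0$ differs from $n(A_J(u),\lambda)$ by at most one.

For an array $(Y_{ij\ell})$ with $i,j\in[N]$ and $\ell\in[N]^q$, define the matrix $Y[u]_{ij}=N^{-1/2}\sum_\ell Y_{ij\ell}u_\ell$. By the product rule,
\begin{equation}\label{eq:slots}
A_X(u)=-\sum_{r\geq2}\gamma_r\sum_{m\neq m'\in[r]}X^{r,m,m'}[u],
\end{equation}
where $X^{r,m,m'}$ is the degree $r$ part of $X$ with the slots $m,m'$ moved to the front. In particular, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:HS}
\|A_X(u)\|_\HS\leq CN^{-1/2}\Big(\sum_IX_I^2\Big)^{1/2}.
\end{equation}

We use the following inequalities, in which $C$ is universal.
\begin{enumerate}
\item[(I1)] If each of $S_1,\dots,S_n$ is a sum of independent variables in $[0,b]$ and has mean at most $\mu$, then $\E\max_iS_i\leq2\mu+b\log n$. This follows from $\E e^{S_i/b}\leq e^{2\mu/b}$.
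\item[(I2)] (Talagrand; see \cite[Chapter 4]{Led}.) A convex $L$-Lipschitz function $f$ of independent variables bounded by $M$ satisfies $\PP(|f-\E f|>t)\leq C\exp(-t^2/(CM^2L^2))$.
\item[(I3)] (Talagrand; see \cite{KR}.) Let $\Phi=\sup_f\sum_if_i(\zeta_i)$, where the $\zeta_i$ are independent and $f$ ranges over a separable class with $\E f_i(\zeta_i)=0$, $|f_i|\leq b$ and $\sum_i\E f_i(\zeta_i)^2\leq v$. Then $\PP(\Phi>2\E\Phi+C\sqrt{vt}+Cbt)\leq e^{-t}$.
\item[(I4)] (Matrix Bernstein and Khintchine inequalities \cite{Tro}.) Let $A=\sum_m\zeta_me_{i_m}e_{j_m}^\intercal$ be $N\times N$, with independent centered $|\zeta_m|\leq b$ and total variance at most $v$ in each row and column. Then $\E\|A\|_\op\leq C\sqrt{v\log N}+Cb\log N$. The last term can be omitted if each $\zeta_m$ is a multiple of a random sign.
\end{enumerate}

\section{Uniform control of the intermediate couplings}\label{sec:X}

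Fix $\beta\in(0,1)$. A \emph{profile} is a vector $w\in\R^N$ with $\|w\|\leq1$ whose coordinates are powers of $\beta$ in $[\beta/N,1]$. There are $O(\log N)$ such powers. Rounding $|u_i|$ up shows that, if $\|u\|^2/\beta^2+1/N\leq1$, there is a profile $w$ with
\begin{equation}\label{eq:round}
|u|\leq w\ \text{ coordinatewise},\qquad\|w\|^2\leq\|u\|^2/\beta^2+1/N.
\end{equation}
A profile has at most $h^{-2}$ coordinates of size at least $h$. Hence, for $0<h\leq1$,
\begin{equation}\label{eq:entropy}
\log\#\{w\Ind_{\{w\geq h\}}:w\text{ a profile}\}\leq C\min(N,h^{-2})\log N.
\end{equation}

Let $a>2$, $\eta\in(0,1]$, $k\in[N]$ and $q\geq0$. Let $(X_{ij\ell})_{i,j\in[N],\,\ell\in[N]^q}$ be i.i.d., not necessarily centered, with
\begin{equation}\label{eq:Xass}
\E X_{ij\ell}^2\leq\eta^2,\qquad\E|X_{ij\ell}|^a\leq K,\qquad|X_{ij\ell}|\leq\eta\sqrt N\,k^{q/2}.
\end{equation}
The term $(i,j,\ell)$ is \emph{$w$-large} if $|X_{ij\ell}|w_\ell>\eta\sqrt N$. Let $X^w$ be the array $X$ with its $w$-large terms set to zero. Finally, put
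\begin{equation}\label{eq:Lambda}
\omega=Nk^{-a/2},\qquad\Lambda_t=\eta^{-a}N^{2-a/2}\omega^t,\qquad\Lambda=\sum_{t=0}^{q-1}\binom qt\Lambda_t.
\end{equation}

\begin{proposition}\label{prop:X}
There is a constant $C$, depending only on $a$, $K$ and $\beta$, such that
\begin{align}
\E\max_w\#\{w\text{-large terms}\}&\leq C(\Lambda+k\log N),\label{eq:Xa}\\
\E\max_w\sup_{|u|\leq w}\|\Pi X^w[u]\Pi\|_{(k)}&\leq C(q+1)^2\eta(\Lambda+k)\log^3N.\label{eq:Xb}
\end{align}
\end{proposition}

The absence of the term $t=q$ in $\Lambda$ is what we need for finite mixtures. The polynomial prefactor in $q$ is what we need for infinite ones. We begin with a lemma on arrays of order three. Let $\cF_h=\{v\in\{0,\pm h\}^N:\|v\|\leq1\}$.

\begin{lemma}\label{lem:three}
Let $(Y_{ijl})_{i,j,l\in[N]}$ be independent and centered, with $\E Y_{ijl}^2\leq\eta^2$ and $|Y_{ijl}|\leq2\eta\sqrt{Nk}$. If $0<h\leq k^{-1/2}$, then $\E\max_{v\in\cF_h}\|Y[v]\|_{(k)}\leq C\eta k\log N$.
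\end{lemma}

\begin{proof}
For $S\subset[N]$, let $V_{ij}(S)=h^2N^{-1}\sum_{l\in S}Y_{ijl}^2$ and $d_i(S)=\sum_j(V_{ij}(S)+V_{ji}(S))$. Define
\[
\Sigma=\max_{|S|\leq h^{-2},\ |U|=k}\ \sum_{i\in U}d_i(S),\qquad\Gamma=\max_{i,j}V_{ij}([N]).
\]
Each sum in the definition of $\Sigma$ has mean at most $2k\eta^2$ and independent summands bounded by $8\eta^2kh^2$. Since $k\leq h^{-2}$, there are at most $\exp(Ch^{-2}\log N)$ such sums. So (I1) gives $\E\Sigma\leq C\eta^2k\log N$. In the same way $\E\Gamma\leq C\eta^2kh^2\log N$.

By symmetrization we may multiply the $Y_{ijl}$ by independent signs, at the cost of a factor $2$. Call the new array $\tilde Y$, condition on $Y$, and write $\E'$ for the expectation over the signs. Fix $v\in\cF_h$ with support $S$, and let $U$ index the $k$ largest $d_i(S)$. The entries of $\tilde Y[v]$ whose row or column is in $U$ form a matrix with expected squared Hilbert--Schmidt norm at most $\Sigma$. In the remaining matrix, each row and column has variance at most $\Sigma/k$. By (I4),
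\[
\E'\|\tilde Y[v]\|_{(k)}\leq\sqrt{k\Sigma}+Ck\sqrt{(\Sigma/k)\log N}.
\]
As a function of the signs, $\|\tilde Y[v]\|_{(k)}$ is convex and $\sqrt{k\Gamma}$-Lipschitz. Since $\log|\cF_h|\leq Ch^{-2}\log N$, (I2) yields
\[
\E'\max_{v\in\cF_h}\|\tilde Y[v]\|_{(k)}\leq C\sqrt{k\Sigma\log N}+C\sqrt{k\Gamma h^{-2}\log N}.
\]
Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:X}}

If $q=0$, there are no large terms. Conjugation by $\Pi$ removes the mean, and (I4) gives \eqref{eq:Xb}. Assume from now on that $q\geq1$.

Given a profile $w$ and $h\leq k^{-1/2}$, let $\bar w=\max(w,h)$ coordinatewise. Let $t(\ell)$ be the number of slots $m$ with $\bar w_{\ell_m}=h$. By \eqref{eq:entropy}, $\bar w$ takes at most $\exp(Ch^{-2}\log N)$ values. Since $\sum_iw_i^a\leq1$,
\begin{equation}\label{eq:wbar}
\sum_{\ell:\,t(\ell)=t}\bar w_\ell^{\,a}\leq\binom qt(Nh^a)^t=\binom qt\omega^t(kh^2)^{at/2}.
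\end{equation}

\paragraph{Proof of \eqref{eq:Xa}.} Take $h=k^{-1/2}$. A $w$-large term satisfies $|X_{ij\ell}|\bar w_\ell>\eta\sqrt N$. By \eqref{eq:Xass}, this is impossible if $t(\ell)=q$. For fixed $\bar w$, Markov's inequality and \eqref{eq:wbar} bound the expected number of such terms by $K\Lambda$. Now apply (I1).

\medskip
We turn to \eqref{eq:Xb}. Let $h_1\leq h_2$ be the two smallest of $w_{\ell_1},\dots,w_{\ell_q}$, counted with multiplicity, with $h_2=1$ if $q=1$. Put $z=|X_{ij\ell}|w_\ell/\sqrt N$. A term that is not large is either \emph{medium}, meaning $\eta kh_2^2<z\leq\eta$, or \emph{small}, meaning $z\leq\eta\min(1,kh_2^2)$.

\paragraph{Medium terms.} These occur only for $q\geq2$. Each contributes at most $z$ to the norm. Assign to a medium term the scale $h\in\{2^{-m}k^{-1/2}:m\geq0\}$ such that $\eta kh^2/4<z\leq\eta kh^2$. Then $h_2<h$. So only $O(\log N)$ scales occur, and $t(\ell)\geq2$ at the scale $h$. Also $t(\ell)\neq q$, since otherwise \eqref{eq:Xass} would give $z\leq\eta k^{q/2}h_2^2h^{q-2}\leq\eta kh_2^2$.

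The medium terms of scale $h$ are therefore among those with
\[
2\leq t(\ell)\leq q-1\qquad\text{and}\qquad|X_{ij\ell}|\bar w_\ell>\eta kh^2\sqrt N/4.
\]
For fixed $\bar w$, by \eqref{eq:wbar} and $kh^2\leq1$, the expected number of these is at most
\[
4^aK\sum_{t=2}^{q-1}\binom qt\Lambda_t\,(kh^2)^{a(t-2)/2}\leq C\Lambda.
\]
By (I1), the expected maximum over $w$ is at most $C(\Lambda+h^{-2}\log N)$. Multiplying by $\eta kh^2$ and summing over scales, we find that medium terms contribute at most $C\eta(\Lambda+k)\log^2N$ to \eqref{eq:Xb}.

\paragraph{Small terms.} Group these according to $(m,h_1,h_2)$, where $m$ is the first slot with $w_{\ell_m}=h_1$. There are at most $Cq\log^2N$ groups. It suffices to bound the contribution of each by $Cq\eta(\Lambda+k)\log N$.

Fix a group and put $b=\eta\min(1,kh_2^2)$. For given $w$, the matrix formed by the group is multilinear in the $q$ copies of $u$. By convexity, we may replace these copies by vectors $u^1,\dots,u^q$ with $|u^n|=w$ for all $n$. Write $\ell=(\ell',l)$ with $l=\ell_m$. The index $\ell$ belongs to the group exactly when $w_l=h_1$ and $\ell'$ lies in a set $\mathcal G$ determined by $w\Ind_{\{w\geq h_2\}}$. The matrix then equals $Y[v]$, where $v=u^m\Ind_{\{w=h_1\}}\in\cF_{h_1}$ and, for all $i,j,l\in[N]$,
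\[
Y_{ijl}=\sum_{\ell'\in\mathcal G}X_{ij(\ell',l)}\,\Ind\big\{|X_{ij(\ell',l)}|w_{\ell'}h_1\leq b\sqrt N\big\}\prod_{n\neq m}u^n_{\ell_n}.
\]

Call \emph{data} the vectors $u^n\Ind_{\{w\geq h_2\}}$ for $n\neq m$, together with $v$ if $h_1>k^{-1/2}$. The data determine $Y$ as a function of $X$. By \eqref{eq:entropy} there are at most $e^y$ choices, where
\[
y=\begin{cases}Cq\min(N,h_2^{-2})\log N,&h_1\leq k^{-1/2},\\ Cqk\log N,&h_1>k^{-1/2}.\end{cases}
\]
In both cases,
\begin{equation}\label{eq:y}
y\leq CqN\log N,\qquad by\leq Cq\eta k\log N.
\end{equation}

Fix the data. The entries of $Y$ are i.i.d., so $\Pi Y[v]\Pi=\Pi\bar Y[v]\Pi$ with $\bar Y=Y-\E Y$. Since $\sum_{\ell'}w_{\ell'}^2\leq1$, we have $\E\bar Y_{ijl}^2\leq\eta^2$. For the same reason, the Marcinkiewicz--Zygmund and Minkowski inequalities give $\E|\bar Y_{ijl}|^a\leq C$. Let $\Phi=\|\bar Y[v]\|_{(k)}$ if $h_1>k^{-1/2}$, and $\Phi=\max_{v\in\cF_{h_1}}\|\bar Y[v]\|_{(k)}$ otherwise. We claim that
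\begin{equation}\label{eq:EPhi}
\E\Phi\leq C\eta(\Lambda+k\log N).
\end{equation}

If $h_1>k^{-1/2}$, then (I4) gives $\E\|\bar Y[v]\|_\op\leq C\eta\log N$, which suffices. Let $h_1\leq k^{-1/2}$. If $q=1$, Lemma~\ref{lem:three} applies directly by \eqref{eq:Xass}. If $q\geq2$, split each entry of $\bar Y$ at the level $\eta\sqrt{Nk}$ and center both parts. The lemma applies to the lower part. We bound the norm of the upper part by the sum of the absolute values of its terms, whose expectation is at most
\[
CN^3\,\frac{(\eta\sqrt{Nk})^{1-a}}{\sqrt{Nk}}=C\eta\Lambda_1\leq C\eta\Lambda.
\]
This proves \eqref{eq:EPhi}.

Finally, $\|A\|_{(k)}$ is the maximum of $\sum_{ij}A_{ij}B_{ij}$ over matrices $B$ of rank at most $k$ with $\|B\|_\op\leq1$. These satisfy $|B_{ij}|\leq1$ and $\|B\|_\HS^2\leq k$. So $\Phi$ is a supremum of sums of centered functions of the $X_{ij\ell}$, with summands bounded by $2b$ and variance at most $\eta^2k/N$. By (I3), a union bound, \eqref{eq:y} and \eqref{eq:EPhi},
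\[
\E\max_{\text{data}}\Phi\leq2\max_{\text{data}}\E\Phi+C\eta\sqrt{ky/N}+Cby\leq Cq\eta(\Lambda+k)\log N.
\]
This completes the proof of \eqref{eq:Xb}.\qed

\section{The outlier map for bounded disorder}\label{sec:W}

In this section $W=(W_I)$ has i.i.d.\ entries with mean $0$, variance $1$ and $|W_I|\leq M\leq N^{1/4}$. Their law may depend on $N$. We are also given deterministic symmetric matrices $D(u)$, $\|u\|\leq1$, of rank at most $d$, such that $u\mapsto D(u)$ is $N^{O(1)}$-Lipschitz.

\begin{proposition}\label{prop:W}
Let $1\leq k\leq d$ be integers with $M^2d\log N=o(\min(k^2,N))$. For every $\eps\in(0,1)$, w.h.p.,
\begin{equation}\label{eq:transfer}
n(D(u),\tau+\eps)-k\leq n\big(A_W(u)+D(u),\phi_u(\tau)\big)\leq n(D(u),\tau-\eps)+k
\end{equation}
for all $\|u\|\leq1$ and all $\tau\in[\sigma_u+2\eps,1/\eps]$.
\end{proposition}

On $[\sigma_u+\eps,\infty)$, the derivative of $\phi_u$ is bounded below by a positive constant, uniformly in $u$. Since $\eps$ is arbitrary, the statement is unaffected by perturbing $\sigma_u$, or the matrices in operator norm, by a uniform $o(1)$. We use this repeatedly.

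Hoeffding's inequality and a $1/(2r)$-net in each slot show that the degree $r$ part of $W$ has injective norm at most $CMr\sqrt N$, except with probability $e^{-rN}$. Hence, w.h.p., $A_W$ is $CM$-Lipschitz in operator norm, and the degrees above $\log^2N$ contribute a uniform $o(1)$ to it. We discard these degrees, so that only finitely many variables are involved.

\begin{lemma}\label{lem:fixed}
Under the assumptions of Proposition~\ref{prop:W}, the probability that \eqref{eq:transfer} holds with $1$ in place of $k$ at a given pair $(u,\tau)$ tends to one, uniformly in the pair.
\end{lemma}

\begin{proof}
We use edge universality \cite[Section 2.2.1]{BvH}. Let $S$ be a symmetric matrix of size at most $N$, equal to a deterministic matrix plus a sum of independent centered symmetric matrices of norm at most $b$. Let $S^{\mathrm G}$ be the Gaussian matrix with the same mean and covariance. Put $s^2=\|\E(S-\E S)^2\|_\op$ and $s_*^2=\sup_{\|v\|=\|v'\|=1}\operatorname{Var}\langle v,Sv'\rangle$. Then
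\[
|\E\lambda_1(S)-\E\lambda_1(S^{\mathrm G})|\leq C\big(s_*\log^{1/2}N+b^{1/3}s^{2/3}\log^{2/3}N+b\log N\big).
\]

Let $\hat A$ and $\hat D$ be the compressions of $A_W(u)$ and $D(u)$ to a hyperplane orthogonal to $u$. Take $S=\hat A+tvv^\intercal$, with $v$ a unit vector in this hyperplane. By \eqref{eq:HS}, we have $s_*^2\leq C/N$ and $s^2\leq Ns_*^2\leq C$, and we may take $b=CM/\sqrt N$. So the right side is $o(1)$. For Gaussian disorder, $\hat A$ is $\sigma_u+o(1)$ times a GOE matrix with limiting spectrum $[-2,2]$; see \cite{Sub}. The largest eigenvalue of a rank one deformation of the GOE is known \cite{BGN}, and we obtain, uniformly,
\[
\E\lambda_1(\hat A)=2\sigma_u+o(1),\qquad
\E\lambda_1\big(\hat A+(\tau\pm\eps)vv^\intercal\big)=\phi_u(\tau\pm\eps)+o(1).
\]

By (I2) and \eqref{eq:HS}, a deviation of fixed size $\zeta$ from these means has probability at most $C\exp(-N\zeta^2/(CM^2))$. The unit sphere of the range of $\hat D$ has a $\zeta$-net of size $(3/\zeta)^d$, and $d=o(N/M^2)$. Put $\lambda=\phi_u(\tau)$. It follows that, w.h.p., $\lambda_1(\hat A)<\lambda$ and
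\begin{equation}\label{eq:rankone}
\lambda_1\big(\hat A+(\tau-\eps)vv^\intercal\big)<\lambda<\lambda_1\big(\hat A+(\tau+\eps)vv^\intercal\big)
\end{equation}
for all unit vectors $v$ in the range of $\hat D$.

On this event $G=(\lambda-\hat A)^{-1}$ is positive definite. By Sylvester's law of inertia, $n(\hat A+B,\lambda)=n(G^{1/2}BG^{1/2},1)$ for every symmetric $B$. Thus \eqref{eq:rankone} gives $(\tau+\eps)^{-1}\leq v^\intercal Gv\leq(\tau-\eps)^{-1}$. Write $\hat D=U\Delta U^\intercal$, where the columns of $U$ form an orthonormal basis of the range. Then $T=U^\intercal GU$ satisfies $\tau-\eps\preceq T^{-1}\preceq\tau+\eps$, and
\[
n(\hat A+\hat D,\lambda)=n(T^{1/2}\Delta T^{1/2},1)=n(\Delta-T^{-1},0).
\]
This lies between $n(\hat D,\tau+\eps)$ and $n(\hat D,\tau-\eps)$. Interlacing completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:W}}

By the Lipschitz bounds, it suffices to treat $u$ in a net of size $\exp(CN\log N)$. For $0\leq j\leq3d$, let $S_j(u)$ be the sum of the $j$ largest eigenvalues of $A_W(u)+D(u)$. It is a convex function of $W$, and it is $C\sqrt{d/N}$-Lipschitz by \eqref{eq:HS}. By (I2), the event $\mathcal E$ that
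\[
|S_j(u)-\E S_j(u)|\leq C'M\sqrt{d\log N}\qquad\text{for all $u$ in the net and all }j\leq3d
\]
holds w.h.p.\ if $C'$ is large. The right side is $o(k)$.

Fix a realization $W\in\mathcal E$, a net point $u$ and a value $\tau$. By Lemma~\ref{lem:fixed}, there is another realization $W'\in\mathcal E$ for which the conclusion of that lemma, with $\eps/2$ in place of $\eps$, holds at both pairs $(u,\tau\pm\eps/2)$. Let $\lambda_i$ and $\lambda_i'$ be the eigenvalues of $A_W(u)+D(u)$ and $A_{W'}(u)+D(u)$. For $0\le j\leq2d$,
\[
\lambda_{j+k}\leq\frac{S_{j+k}-S_j}k=\frac{S'_{j+k}-S'_j}k+o(1)\leq\lambda'_{j+1}+o(1),
\]
and likewise $\lambda'_{j+k}\leq\lambda_{j+1}+o(1)$.

For $j=n(D(u),\tau-\eps)+1$ we have $\lambda'_{j+1}\leq\phi_u(\tau-\eps/2)$. Hence $\lambda_{j+k}<\phi_u(\tau)$, which is the upper bound in \eqref{eq:transfer}. For the lower bound we may assume that $j=n(D(u),\tau+\eps)-1-k$ is nonnegative. Then $\lambda'_{j+k}>\phi_u(\tau+\eps/2)$, and so $\lambda_{j+1}>\phi_u(\tau)$.\qed

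\section{Outliers created by large monomials}\label{sec:Z}

\subsection{The optimal distribution of mass}

Assume the hypotheses of Theorem~\ref{thm:finite} and put $q=p-2$. Note that
\begin{equation}\label{eq:id}
p-\alpha/2-\nu\theta=\theta.
\end{equation}
Let $\cL\subset[N]^p$ be a random family of $o_\PP(N)$ pairwise disjoint tuples without repeated indices. Suppose that, for each $s>0$, it contains all but $o_\PP(N^\theta)$ of the tuples with $|J_I|>sN^{(1+q\theta)/2}$. Define the block diagonal matrix
\begin{equation}\label{eq:D}
D(u)=-\frac{\gamma_p}{\sqrt N}\sum_{I\in\cL}J_I\nabla_E^2u_I .
\end{equation}

\begin{proposition}\label{prop:mass}
For all $\rho\in(0,1]$ and $\tau>0$, we have $N^{-\theta}\max_{\|u\|^2=\rho}n(D(u),\tau)\to F(\rho,\tau)$ in probability.
\end{proposition}

We first study one block. For $y\in\R^p$, let $Q(y)=\nabla_E^2(y_1\cdots y_p)$. If no $y_i$ vanishes, then
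\begin{equation}\label{eq:Q}
Q(y)=y_1\cdots y_p\,\operatorname{diag}(y)^{-1}(\Ind\Ind^\intercal-\mathrm{Id})\operatorname{diag}(y)^{-1}.
\end{equation}
Changing the sign of one coordinate negates the spectrum. If all $|y_i|$ equal $h$, then up to this global sign the eigenvalues are $h^q$, with multiplicity $p-1$, and $-(p-1)h^q$.

Set $(g_1,g_2)=(3/4,9/4)$ if $p=3$, and $g_1=\dots=g_{p-1}=p/(p-1)$ if $p\geq4$. Then $\kappa=\sum_jg_j^{-\nu}$.

\begin{lemma}\label{lem:block}
If $Q(y)$ has $j$ eigenvalues that are at least $1$, then $j\leq p-1$ and $\|y\|^2\geq g_1+\dots+g_j$. Equality is attained for $j=p-1$, and also for $j=1$ if $p=3$. The same holds for $-Q(y)$.
\end{lemma}

\begin{proof}
The matrix $Q(y)$ has trace zero, so $j\leq p-1$. If no $y_i$ vanishes, \eqref{eq:Q} shows that it has exactly one positive or exactly one negative eigenvalue. The sum of its positive eigenvalues is therefore $\|Q(y)\|_\op$, and by continuity this holds for all $y$.

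The maximum of $|y_1\cdots y_p|$ on the unit sphere is $p^{-p/2}$. By Banach's theorem \cite{Ban}, the associated symmetric multilinear form has the same norm. Hence
\[
j\leq\|Q(y)\|_\op\leq p(p-1)p^{-p/2}\|y\|^q,\qquad\text{that is,}\qquad\|y\|^2\geq p\Big(\frac j{p-1}\Big)^{2/q}.
\]
For $p=3$ the last expression is $3j^2/4$. For $p\geq4$ it is at least $pj/(p-1)$. The equality cases are $y_i=\pm1$ and, for $p=3$, $y_i=\pm1/2$, with suitable signs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Since $F$ is continuous, we may count the eigenvalues that are at least $\tau$. Give each pair $(I,j)\in\cL\times[p-1]$ the \emph{cost}
\[
g_j\big(\tau\sqrt N/|\gamma_pJ_I|\big)^{2/q}.
\]
By Lemma~\ref{lem:block} and homogeneity, if $D(u)$ has $n$ eigenvalues that are at least $\tau$, then there are $n$ distinct pairs of total cost at most $\|u\|^2$.

For $z>0$, let $\mathcal P_z$ be the set of pairs of cost less than $zN^{-\theta}$. This condition reads $|J_I|>\tau|\gamma_p|^{-1}(g_j/z)^{q/2}N^{(1+q\theta)/2}$. By Condition (T), \eqref{eq:id} and the law of large numbers for binomial variables,
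\[
N^{-\theta}|\mathcal P_z|\to Bz^\nu\quad\text{in probability},\qquad B=c\,\kappa\,(|\gamma_p|/\tau)^\alpha.
\]
As this holds for every $z$, the total cost of $\mathcal P_z$ converges to $\int_0^zs\,d(Bs^\nu)=B\nu z^{1+\nu}/(1+\nu)$.

If $c=0$, use $n\leq|\mathcal P_z|+\rho N^\theta/z$ and let $z\to\infty$. If $c>0$, let $z_*$ be the value at which the limiting cost equals $\rho$. Then $Bz_*^\nu=F(\rho,\tau)$. For $z>z_*$, the set $\mathcal P_z$ consists of the cheapest pairs and costs more than $\rho$ w.h.p., so $n\leq|\mathcal P_z|$.

For $z<z_*$, it costs less than $\rho$ w.h.p. For each $I$, the set $\{j:(I,j)\in\mathcal P_z\}$ is empty, or $[p-1]$, or $\{1\}$ with $p=3$. The equality cases of Lemma~\ref{lem:block} realize these sets block by block. Put the unused mass on a coordinate outside all blocks. This gives $u$ with $\|u\|^2=\rho$ for which $D(u)$ has at least $|\mathcal P_z|$ eigenvalues that are at least $\tau$. Let $z\to z_*$ from both sides.
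\end{proof}

\subsection{Coordinates covered by large terms}

For infinite mixtures, the factor $\log N$ in \eqref{eq:Xa} is too costly. The following estimate avoids the union bound over profiles.

Let $(X_I)$, for $I\in[N]^r$ and $r\geq2$, be independent. A \emph{term} is now a tuple $I$ with two distinguished slots. As before, it is $w$-large if $|X_I|w_\ell>\eta\sqrt N$, where $\ell$ is $I$ with these slots deleted. Let $V(w)\subset[N]$ be the set of indices that appear in some $w$-large term.

\begin{proposition}\label{prop:cover}
Let $\alpha>2$ and suppose that $\PP(|X_I|>t)\leq Kt^{-\alpha}$ for all $I$ and $t>0$. Suppose also that $\eta\leq1$ and $\eta^{-\alpha}N^{2-\alpha/2}\log^2N=o(N^{2/\alpha})$. If $0<\rho_1<\rho_2<1$, then w.h.p.\ $|V(w)|\leq\rho_2N^{2/\alpha}$ for all $w\in[0,1]^N$ with $\|w\|^2\leq\rho_1$.
\end{proposition}

\begin{proof}
Put $n_*=N^{2/\alpha}$ and $\alpha_N=\alpha-\log^{-2}N$. Then $\E|X_I|^{\alpha_N}\leq C\log^2N$, and $x^{\alpha-\alpha_N}=1+o(1)$ uniformly for $1\leq x\leq N$. Fix $\rho_*\in(\rho_1,\rho_2)$, and $\eps>0$ with $(1+\eps)^3\rho_1^{\alpha/2}\leq\rho_*^{\alpha/2}$.

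Consider an ordered list of $m$ terms with distinct tuples $I_1,\dots,I_m$. Concatenating the corresponding $\ell$'s gives a word over $[N]$. Let $s$ be its length, $s_i$ the multiplicity of the letter $i$, and $d$ the number of distinct letters. Put $P=\prod_i(s_i/s)^{s_i}$, with $P=1$ for the empty word. By the weighted AM--GM inequality, $\prod_iw_i^{s_i}\leq(\rho_1^sP)^{1/2}$. So if all $m$ terms are large for some common $w$, then $\prod_j|X_{I_j}|>(\eta\sqrt N)^m(\rho_1^sP)^{-1/2}$. By Markov's inequality, this has probability at most
\begin{equation}\label{eq:list}
\big(C\eta^{-\alpha}N^{-\alpha/2}\log^2N\big)^m(\rho_1^sP)^{\alpha_N/2}.
\end{equation}
A list is recovered from its word by inserting $2m$ distinguished slots and $m$ separators, and choosing the letters in those slots. So the number of lists of $m$ terms with a given word is at most
\begin{equation}\label{eq:insert}
N^{2m}\binom{s+3m}{3m}\leq(C_\eps N^2)^m(1+\eps)^s.
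\end{equation}

We next sum $P^{\alpha_N/2}$ over words with given $s\geq d\geq1$. (Similar sums occur in universal coding; see \cite{OSZ}.) Suppose that $f$ letters are repeated. There are at most $(eN/d)^d$ sets of letters and at most $\binom sf^2$ choices of multiplicities. Given these, the number of words multiplied by $P$ is
\[
\frac{s!\,e^s}{s^s}\prod_{i:\,s_i\geq1}\frac{s_i^{s_i}e^{-s_i}}{s_i!}\leq e\sqrt s\;e^{-d}.
\]
Applying AM--GM once to all letters and once to the repeated ones gives $P\leq d^{-d}f^{-f}$. Therefore
\begin{equation}\label{eq:words}
\sum_{\text{words}}P^{\alpha_N/2}\leq e\sqrt s\,\big(Nd^{-\alpha_N/2}\big)^d\sum_{f=0}^s\binom sf^2f^{-f(\alpha-2)/4}
\leq C_\eps(1+\eps)^s\big(Nd^{-\alpha_N/2}\big)^d.
\end{equation}
Indeed, the sum over $f$ is $e^{o(s)}$ as $s\to\infty$. For $f\leq\zeta s$ the binomial coefficient has an exponential rate that vanishes with $\zeta$, and for $f>\zeta s$ the last factor is superexponentially small.

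Multiply \eqref{eq:list} by \eqref{eq:insert}, use \eqref{eq:words}, and sum the geometric series over $s\geq d$. Each unordered family of terms gives $m!$ lists. So the probability that some family with parameters $(m,d)$ is large for a common $w$ is at most
\begin{equation}\label{eq:md}
C\,\frac{\mu^m}{m!}\Big(\frac{\rho_*n_*}d\Big)^{\alpha d/2},\qquad\mu=C\eta^{-\alpha}N^{2-\alpha/2}\log^2N=o(n_*),
\end{equation}
where the last factor is $1$ if $d=0$.

If $|V(w)|>\rho_2n_*$, there is such a family with $d+2m>\rho_2n_*$. With $\zeta=(\rho_2-\rho_*)/3$, it has $d>(\rho_*+\zeta)n_*$ or $m>\zeta n_*$. The sum of \eqref{eq:md} over the first range is at most $Ce^{\mu}e^{-n_*/C}$. Over the second range it is at most $e^{Cn_*}(e\mu/(\zeta n_*))^{\zeta n_*}$. Both tend to zero.
\end{proof}

\subsection{A lower bound for arbitrary disorder}

The next lemma does not use Condition (T).

\begin{lemma}\label{lem:plant}
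Fix $\rho\in(0,1]$ and $\lambda>2\xi''(\rho)^{1/2}$. Let $r=r_N\geq3$ and $m=m_N\to\infty$ be integers with $\gamma_r\neq0$ and $r^2m=o(N)$. Suppose that, along a sequence of values of $N$,
\[
N^r\,\PP(|J|>t_N)\geq m,\qquad\text{where}\quad t_N=\frac{(\lambda+1)\sqrt N}{|\gamma_r|}\Big(\frac{rm}\rho\Big)^{(r-2)/2}.
\]
Then $\cN_N(\rho,\lambda)\geq(1-o_\PP(1))(r-1)m$ along this sequence.
\end{lemma}

\begin{proof}
By independent thinning, mark tuples $I\in[N]^r$ with $|J_I|>t_N$ so that each tuple is marked with probability $m/N^r$. There are $(1+o_\PP(1))m$ marked tuples. The expected number of them that repeat an index or meet another one is at most $m(m+1)r^2/N=o(m)$. Keep $m'=(1-o_\PP(1))m\leq m$ of the others, and let $V$ be the set of their indices.

Let $u$ vanish outside $V$ and have coordinates $\pm(\rho/(rm'))^{1/2}$ on $V$. By \eqref{eq:Q}, the signs can be chosen so that each kept block $-\gamma_rN^{-1/2}J_I\nabla_E^2u_I$ has $r-1$ eigenvalues above $\lambda+1$.

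Condition on the marks and on the marked couplings. This fixes $u$. The unmarked couplings of degree $r$ are i.i.d., with second moment at most $2$ and some mean $\mu$. The $V\times V$ submatrix of $A_J(u)$ is the sum of four matrices:
\begin{itemize}
\item the kept blocks with $J_I-\mu$ in place of $J_I$, which moves the above eigenvalues by $O(N^{-1/2})$;
\item the other marked tuples, with coefficients $J_I-\mu$, of total rank $o_\PP(rm)$;
\item the contribution of the constant array $\mu$ in degree $r$, of rank at most one;
\item a centered matrix, whose entries have variance at most $C/N$ by \eqref{eq:HS}.
\end{itemize}
The last matrix has expected squared Hilbert--Schmidt norm at most $C(rm)^2/N=o(rm)$. So it has $o_\PP(rm)$ eigenvalues of modulus above $1/2$. Weyl's inequalities and interlacing complete the proof.
\end{proof}

\section{Proofs of the theorems}\label{sec:proofs}

\subsection{Decomposition of the disorder}

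Assume Condition (T). Let $\delta>0$ be small, let $a\in(2,\alpha)$ be close to $\alpha$, and let $k\in[N]$. These are specified below. Put
\[
M=2N^\delta,\qquad\eta=N^{-\delta(\alpha-2)/4},\qquad L_r=\tfrac12\eta\sqrt N\,k^{(r-2)/2},
\]
and define $\omega$ and $\Lambda_t$ by \eqref{eq:Lambda}. For small $\delta$ we have $M\leq N^{1/4}\leq L_r$.

Let $J'_I=J_I$ if $|J_I|\leq N^\delta$. Otherwise let $J_I'$ be an independent sample from the law of $J$ conditioned on $|J|\leq N^\delta$. For $I\in[N]^r$, define
\[
W_I=\frac{J'_I-\E J'_I}{(\operatorname{Var}J'_I)^{1/2}},\qquad Z_I=J_I\Ind\{|J_I|>L_r\},\qquad X_I=J_I-W_I-Z_I.
\]
The array $J'$ is independent of $(J_I\Ind\{|J_I|>N^\delta\})_I$. Hence $W$ is independent of $Z$.

By Condition (T), both $\E(J_I-J'_I)^2$ and $\E Z_I^2$ are at most $CN^{-\delta(\alpha-2)}=C\eta^4$. It follows that $|W_I|\leq M$ and $\E X_I^2\leq C\eta^4\leq\eta^2$. Also $|X_I|\leq L_r+M\leq2L_r$. Since $|J'_I|\leq|J_I|$, we have $|X_I|\leq3|J_I|+1$. So in each degree $X$ satisfies \eqref{eq:Xass} and $\PP(|X_I|>t)\leq Kt^{-\alpha}$, with $K$ independent of $r$ and $N$. Finally,
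\begin{equation}\label{eq:Zcount}
\E\#\{I\in[N]^r:Z_I\neq0\}\leq N^rL_r^{-a}\,\E|J|^a\leq C\Lambda_{r-2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $q=p-2$, $k=\lceil N^{\theta-\delta}\rceil$ and $d=\lceil\Lambda_q\log N\rceil$. Note that $\Lambda_q\geq N^\theta\geq k$. By \eqref{eq:id}, as $\delta\to0$ and $a\to\alpha$, the exponent of $N$ in $\Lambda_t$ tends to
\[
\theta-(q-t)\Big(1-\frac{\alpha\theta}2\Big),\qquad\text{where}\quad1-\frac{\alpha\theta}2=\frac{(\alpha-2)^2}{2(2+\alpha q)}>0.
\]
Since $0<\theta<1$, we can therefore fix $\delta$ and $a$ such that
\[
\Lambda_t\leq k\ \text{ for }t<q,\qquad d^2/N\leq k,\qquad M^2d\log N=o(\min(k^2,N)).
\]

Take $\beta=1/2$. For $\|u\|\leq1$, the vector $u/4$ is dominated by a profile, by \eqref{eq:round}. Apply Proposition~\ref{prop:X} to each array in \eqref{eq:slots}, and use homogeneity and Markov's inequality. Each large term has rank one, and conjugation by $\Pi$ is a perturbation of rank at most two. So, w.h.p.\ and for all $u$, the matrix $A_X(u)$ is within $\eta\log^4N=o(1)$ of a matrix of rank at most $k\log^2N$.

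Let $\cL$ consist of the tuples $I\in[N]^p$ with $Z_I\neq0$ that repeat no index and meet no other tuple of degree $p$ in the support of $Z$. Define $D$ by \eqref{eq:D}. By \eqref{eq:Zcount}, the expected number of nonzero $Z_I$ with $I\notin\cL$, over all degrees, is at most
\[
C\sum_{t<q}\Lambda_t+C(\Lambda_q+\Lambda_q^2)/N\leq Ck.
\]
So, w.h.p., $A_Z(u)-D(u)$ has rank at most $k\log N$ for all $u$. As $L_p=o(N^{(1+q\theta)/2})$, the family $\cL$ satisfies the assumptions of Proposition~\ref{prop:mass}.

Moreover, w.h.p., $D(u)$ has rank at most $d$ for all $u$, and $\max_{I\in[N]^p}|J_I|\leq N^p$, so that $D$ is $N^{O(1)}$-Lipschitz. We may thus apply Proposition~\ref{prop:W} conditionally on $Z$. Together with the two preceding paragraphs, it shows that for every $\eps\in(0,1)$, w.h.p.,
\begin{equation}\label{eq:structure}
n(D(u),\tau+\eps)-N^{\theta-\delta/2}\leq n\big(A_J(u),\phi_u(\tau)\big)\leq n(D(u),\tau-\eps)+N^{\theta-\delta/2}
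\end{equation}
for all $\|u\|\leq1$ and $\tau\in[\sigma_u+2\eps,1/\eps]$.

For $\|u\|^2=\rho$, the value $\tau$ in the theorem satisfies $\tau>\sigma_u$ and $\phi_u(\tau)=\lambda$. Maximize \eqref{eq:structure} over this sphere, apply Proposition~\ref{prop:mass}, and let $\eps\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:infinite}}

\paragraph{Upper bound.} Fix $\rho/R<\rho_1<\rho_2<1$. Choose $R'\in(1,R)$ and $\beta<1$ with $\rho/(R'\beta^2)<\rho_1$. If $\|u\|^2=\rho$, then by \eqref{eq:round} the vector $u/\sqrt{R'}$ is dominated by a profile $w$ with $\|w\|^2\leq\rho_1$. In \eqref{eq:slots}, this rescaling replaces $\gamma_r$ by $\gamma'_r=\gamma_r(R')^{(r-2)/2}$, which still decays exponentially.

Take $k=\lceil N^{2/a}\log N\rceil$, so that $\omega\to0$, and put $k'=\lceil\sqrt\eta\,k\rceil$. We have $2-\alpha/2<2/\alpha<1$. So we can choose first $\delta$ small, and then $a$ close to $\alpha$, such that
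\[
\eta^{-\alpha}N^{2-a/2}\log^2N=o(N^{2/\alpha}),\qquad k'=o(N^{2/\alpha}),\qquad M^2k'\log N=o(\min(k'^2,N)).
\]
In particular $\Lambda_0=o(N^{2/\alpha})$. The following statements hold w.h.p., simultaneously for all $u$ with $\|u\|^2=\rho$.

By Proposition~\ref{prop:W} with $D=0$ and both integer parameters equal to $k'$, the matrix $A_W(u)$ has at most $k'$ eigenvalues above $(\lambda+2\sigma_u)/2$.

By \eqref{eq:Zcount}, the expected number of indices in the support of $Z$ is at most $C\Lambda_0\sum_{r\geq2}r\omega^{r-2}$. So $A_Z(u)$ has rank $o(N^{2/\alpha})$.

By \eqref{eq:Xb}, the terms of $\Pi A_X(u)\Pi$ that are not $w$-large form an absolutely convergent series. The expected supremum of its Ky Fan $k$-norm is at most
\[
C\sum_{r\geq2}|\gamma'_r|\,r^4\,\eta\big(\Lambda_0(1+\omega)^r+k\big)\log^3N\leq C\eta k\log^3N.
\]
So this series is within $\sqrt\eta\log^4N=o(1)$ of a matrix of rank at most $k'$.

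Every partial sum of the $w$-large terms is supported on $V(w)\times V(w)$. Their contribution to $\Pi A_X(u)\Pi$ therefore has rank at most $|V(w)|$, which is at most $\rho_2N^{2/\alpha}$ by Proposition~\ref{prop:cover}.

Weyl's inequalities now give $\cN_N(\rho,\lambda)\leq(\rho_2+o(1))N^{2/\alpha}$ w.h.p. Let $\rho_2$ decrease to $\rho/R$.

\paragraph{Lower bound.} Fix $0<\rho_0<\rho/R$. Choose $r\sim\log^2N$ in the given progression, and let $m=\lfloor\rho_0N^{2/\alpha}/r\rfloor$. Then $r^2m=o(N)$. Since $N^{1/r}\to1$, the threshold $t_N$ of Lemma~\ref{lem:plant} satisfies
\[
\big(N^rt_N^{-\alpha}\big)^{1/r}=(1+o(1))\,N|\gamma_r|^{\alpha/r}\Big(\frac\rho{rm}\Big)^{\alpha/2}\longrightarrow\Big(\frac\rho{R\rho_0}\Big)^{\alpha/2}>1.
\]
As $c>0$, it follows that $N^r\PP(|J|>t_N)$ grows faster than any power of $N$. The lemma gives $\cN_N(\rho,\lambda)\geq(\rho_0-o_\PP(1))N^{2/\alpha}$. Let $\rho_0$ increase to $\rho/R$.\qed

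\subsection{Proof of Theorem~\ref{thm:iff}}

The relation between $\alpha$ and $\theta$ is that of \eqref{eq:theta}, and $2<\alpha<2p$.

Assume (i), which is Condition (T) with $c=0$. We may take $\eps$ small. Since $\phi_u(\sigma_u+\eps)\leq2\sigma_u+\eps$, the bound \eqref{eq:structure} with $\eps/2$ in place of $\eps$ gives, w.h.p.\ and for all $\|u\|\leq1$,
\[
n(A_J(u),2\sigma_u+\eps)\leq n(D(u),\eps/2)+N^{\theta-\delta/2}.
\]
By homogeneity, the right side is largest on the unit sphere. There its maximum is $o_\PP(N^\theta)$ by Proposition~\ref{prop:mass}. The same argument applies to $-J$, and (ii) follows.

Conversely, suppose that $\PP(|J|>s_j)\geq c_0s_j^{-\alpha}$ for some $c_0>0$ and some sequence $s_j\to\infty$. In Lemma~\ref{lem:plant} take $r=p$, $\rho=1$, $\lambda=2\xi''(1)^{1/2}+1$ and $m=\lfloor\zeta N^\theta\rfloor$, with $\zeta>0$. Then $t_N\to\infty$ and $t_{N+1}/t_N\to1$. So there are $N_j\to\infty$ with $t_{N_j}\leq s_j\leq2t_{N_j}$. Along this sequence, \eqref{eq:id} gives
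\[
N^p\,\PP(|J|>t_N)\geq c_0N^p(2t_N)^{-\alpha}\geq c_1\zeta^{-\nu}N^\theta,
\]
where $c_1>0$ does not depend on $\zeta$. For small $\zeta$ this is at least $m$. The lemma then yields $\cN_N(1,\lambda)\geq\zeta N^\theta$ w.h.p.\ along $(N_j)$, so (ii) fails.\qed

\end{document}
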